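# Log-Sobolev Inequalities for Non-Equilibrium Langevin Dynamics: the Hölder Threshold Is 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kinetic Langevin dynamics driven by a force that need not be a gradient, so that the steady state has no formula. We assume that the dynamics contracts only at large distances. If the force is Hölder continuous of some order $\lambda>1/3$, we prove that the steady state and the time marginals satisfy a Gaussian isoperimetric inequality, and hence a log-Sobolev inequality. This holds at every temperature, with a constant independent of dimension and time. To our knowledge, such a bound is new even for smooth forces. The exponent cannot be lowered: for every $\lambda<1/3$, an arbitrarily small $\lambda$-Hölder perturbation of the harmonic force can destroy the log-Sobolev inequality. The positive result adapts the Hölder reduction and shift allocation that Chien and Li developed for the privacy of Noisy-SGD.

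## 1 Introduction

The kinetic Langevin equation
$$dX_t=V_t\,dt,\qquad dV_t=\big(F(t,X_t)-\gamma V_t\big)\,dt+\sigma\,dW_t\tag{1}$$
on $\mathbb R^d\times\mathbb R^d$, with $\gamma,\sigma>0$, is a basic model in statistical physics and sampling. When $F$ is a time-independent gradient, the steady state is a Gibbs measure. Perturbation theory then gives a log-Sobolev inequality (LSI) with almost no regularity: any bounded gradient may be added to the harmonic force (Aida & Shigekawa, 1994). For other forces the steady state is not explicit, and this theory does not apply directly.

Monmarché (2023) asked, for elliptic diffusions, whether contraction at large distances is enough for a Poincaré inequality. Monmarché & Wang (2023) took up the LSI for non-equilibrium steady states and pointed out that the general arguments give no explicit constants. For degenerate equations such as (1), the existing methods need a regular drift. They also need an explicit reference measure, a stronger contraction property, or a non-quantitative step (Section 4).

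This leaves the following question open. *Does contraction at large distances give a dimension-free LSI for (1) at every temperature, and how much regularity of the force does this take?*

### 1.1 Our Contributions and Analysis Overview

**Contributions.** Theorem 3.1 gives a positive answer for forces with Hölder exponent above $1/3$, in the stronger form of Gaussian isoperimetry. Theorem 3.7 shows that below $1/3$ the LSI can fail outright, already for $d=3$. Non-equilibrium steady states thus have a regularity threshold that Gibbs measures do not have. We do not decide the endpoint $\lambda=1/3$.

**Analysis.** Chien & Li (2025) bound the Rényi divergence between the last iterates of two noisy algorithms in three steps. They track the distance between the two runs, they propagate it with a Hölder modulus where earlier work used a Lipschitz constant, and they allocate shifts of the noise over time to remove it. We use the same steps to compare two runs of (1) with different noise histories.

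The allocation explains the exponent. Suppose that we want to move the final state by a small distance $a$ at bounded Rényi cost. Moving the position takes time $a^{2/3}$, while moving the momentum takes only time $a^2$. While the position is displaced, a Hölder force creates a momentum error of order $a^{2/3}a^\lambda$. This is negligible compared with $a$ exactly when $\lambda>1/3$.

We therefore hide only the noise needed for these two shifts and reveal the rest. For a set $A$, we consider the remaining variance of the event that the final state lies in $A$. This variance is at most a constant times $a$ times the perimeter of $A$ (Lemma 3.5). It is comparable to the measure $\delta$ of $A$ for some $a$ of order $(\log(1/\delta))^{-1/2}$ (Lemma 3.6). Together these bounds give Gaussian isoperimetry.

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2([0,T];\mathbb R^d)$. For a path $w$ and $h\in L^2$, we abbreviate $w+\int_0^\cdot h$ to $w+h$. Cameron–Martin spaces are accordingly subspaces of $L^2$. The translate of a measure $\nu$ by a vector $e$ is $\nu+e$. Let $\Phi$ be the standard normal distribution function, $I=\Phi'\circ\Phi^{-1}$, and $\omega(r)=r^\lambda+r$.

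**Assumptions on the force.** The force is Borel and $F(\cdot,0)$ is locally bounded. Write $z=(x,v)$ and $b(t,z)=(v,F(t,x)-\gamma v)$. We assume that there are $L\ge1$ and a symmetric matrix $Q$ with spectrum in $[1/L,L]$ such that
$$|F(t,x)-F(t,x')|\le L\,\omega(|x-x'|),\tag{H}$$
$$\langle Q(z-z'),\,b(t,z)-b(t,z')\rangle\le L-|z-z'|^2/L.\tag{D}$$
For example, (D) holds for $F=-x+G$ with any bounded $G$. One takes for $Q$ a Lyapunov matrix of the linear part, and $L$ depends only on $\gamma$ and $\sup|G|$.

**Isoperimetry.** Let $A^\varepsilon$ be the open $\varepsilon$-neighborhood of $A$, and let $\mu^+(A)=\liminf_{\varepsilon\downarrow0}(\mu(A^\varepsilon)-\mu(A))/\varepsilon$.

**Definition 2.1.** A probability measure $\mu$ satisfies $\mathrm{GI}(c)$ if $\mu^+(A)\ge c\,I(\mu(A))$ for all Borel sets $A$.

**Lemma 2.2** (Bobkov, 1997; Barthe & Maurey, 2000; see also Ledoux, 2000). *For absolutely continuous $\mu$, $\mathrm{GI}(c)$ is equivalent to*
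$$I\Big(\int f\,d\mu\Big)\le\int\sqrt{I(f)^2+c^{-2}|\nabla f|^2}\,d\mu$$
*for all Lipschitz $f$ with values in $[0,1]$. It implies the LSI $\operatorname{Ent}_\mu(f^2)\le2c^{-2}\int|\nabla f|^2d\mu$.*

**Lemma 2.3** (Borell, 1975). *Let $\Xi$ be a centered Gaussian element of a separable Banach space, and let $\mathcal K$ be the unit ball of its Cameron–Martin space. If $B,B'$ are Borel and $B+\rho\mathcal K\subset B'$, then $\mathbb P(\Xi\in B')\ge\Phi(\Phi^{-1}(\mathbb P(\Xi\in B))+\rho)$.*

We use this with two elementary facts. Translating the Gaussian density gives, for $\rho,\theta\ge0$,
$$\Phi(\Phi^{-1}(q)+\rho)\ge q\,e^{\rho\theta-\rho^2/2}\quad\text{if }q\le\Phi(-\theta).\tag{2}$$
Also, $\Phi(\Phi^{-1}(q)+1)/q$ is nonincreasing by log-concavity. It is therefore at least $3/2$ for $q\le1/2$, and at least $5/4$ for $q\le3/4$.

**Lemma 2.4** (Poincaré inequality at unit scale). *In the setting of Lemma 2.3, let $u,g$ be Borel with $u$ bounded. If $|u(w+h)-u(w)|\le g(w)$ for all $w$ and all $h\in\mathcal K$, then $\operatorname{Var}u(\Xi)\le40\,\mathbb E g(\Xi)^2$.*

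*Proof.* Subtract a median from $u$. For $t\ge0$ we have $\{u_+>t\}+\mathcal K\subset\{u_++g>t\}$. Hence $\mathbb E(u_++g)^2\ge\frac32\mathbb Eu_+^2$, and the triangle inequality gives $\mathbb Eu_+^2\le20\,\mathbb Eg^2$. The same holds for $u_-$. ∎

**Rényi divergence.** We measure the cost of a shift as follows.

**Definition 2.5.** Equivalent probability measures $\nu,\nu'$ are *$\kappa$-close* if
$$\int(d\nu'/d\nu)^q\,d\nu\le e^{q(q-1)\kappa^2/2}\quad\text{for all }q\notin[0,1].$$

This says that the Rényi divergence of every order $\alpha>1$, in either direction, is at most $\alpha\kappa^2/2$. By joint convexity, closeness is preserved by mixtures with common weights. Taking $q=-1$ and using Cauchy–Schwarz gives
$$\nu'(A)\ge e^{-\kappa^2}\nu(A)^2.\tag{3}$$

## 3 Our hidden-noise analysis of Langevin dynamics

### 3.1 Forces with Hölder exponent above 1/3

**Theorem 3.1** (Dimension-free Gaussian isoperimetry). *Assume (H) and (D) with $\lambda\in(1/3,1]$. There is $c>0$, depending only on $(\lambda,L,\gamma,\sigma)$, with the following property. For every $d$, every starting point and every $T\ge1/\gamma$, the law of $(X_T,V_T)$ satisfies $\mathrm{GI}(c)$. If $F$ does not depend on time, the unique steady state also satisfies $\mathrm{GI}(c)$. All these measures satisfy the LSI with constant $2/c^2$.*

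In this subsection and its proofs, constants $c,C$ depend only on $(\lambda,L,\gamma,\sigma)$. By Appendix A.1, we may assume that $\gamma=\sigma=1$, that $\lambda\le1/2$, and that $F$ is Lipschitz in $x$. The Lipschitz constant enters no estimate. Put $\beta=\lambda-1/3$.

We work with $Z=(X,P)$, where $P=X+V$, so that
$$dX=(P-X)\,dt,\qquad dP=F(t,X)\,dt+dW.$$
Let $Z_t(w)$ be the solution driven by a continuous path $w$ with $w(0)=0$. Let $\mu$ be the law of $Z_T(W)$.

We now specify the hidden noise. Set
$$s_j=2^{-j},\qquad t_j=T-s_j,\qquad I_j=[t_j,t_{j+1}),\qquad a_j=s_j^{3/2}=\sqrt{s_{3j}}.$$
Let $\Pi_jw$ equal $w$ up to time $t_j$, interpolate $w$ linearly on each $I_n$ with $j\le n<3j$, and stay constant after $t_{3j}$. At level $j$ we reveal $\Pi_jW$ and hide $\zeta^j=W-\Pi_jW$, which is independent of it. The hidden noise consists of independent Brownian bridges on $I_j,\dots,I_{3j-1}$, followed by a Brownian motion. Its Cameron–Martin space is
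$$H_j=\Big\{h:\ h=0\text{ on }[0,t_j),\ \int_{I_n}h=0\text{ for all }n<3j\Big\}.$$
These spaces decrease in $j$. For $i\le j$, the Gaussian path $\Pi_jW-\Pi_iW$ is independent of $(\Pi_iW,\zeta^j)$ and has Cameron–Martin space $H_i\ominus H_j$.

Let $\mu_j^w$ be the law of $Z_T(w+\zeta^j)$. At $w=\Pi_jW$, this is the conditional law of the final state given the revealed noise.

Our first lemma controls the effect of an arbitrary change in the noise history.

**Lemma 3.2** (Forward distance tracking). *For all $w$, $h$ and $t\le T$, we have $|Z_t(w+h)-Z_t(w)|\le C(1+\|h\|)$.*

Given $w$ and $h$, define the *free response from $t_i$* as the solution $y=(y_x,y_p)$ on $[t_i,T]$ of
$$y_x'=y_p-y_x,\qquad y_p'=h,\qquad y(t_i)=Z_{t_i}(w+h)-Z_{t_i}(w).$$
This is what the discrepancy would be if both runs felt the same force after $t_i$. The next lemma pays for the difference of the forces using only hidden noise.

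**Lemma 3.3** (Kinetic Hölder reduction). *There is $j_0\ge1$, depending only on $L$, with the following property. Let $j_0\le i\le j$, let $y$ be the free response from $t_i$, and let $e\in\mathbb R^{2d}$. Suppose that*
$$\sup_t|y_x(t)|+|y(T)-e|\le r\qquad\text{and}\qquad s_i\le r^{1-\lambda}.$$
*Then $\mu_j^w+e$ and $\mu_j^{w+h}$ are $\kappa$-close, with*
$$\kappa=C\,\frac{|y(T)-e|+s_i\,\omega(r)}{a_j}.$$

We need four cases of it.

**Corollary 3.4.** *The following hold for every $w$.*

*(a) If $j_0\le i\le j$, $h\in H_i$, $a_i\|h\|\le r$ and $s_i\le r^{1-\lambda}$, then $\mu_j^w$ and $\mu_j^{w+h}$ are $Cr/a_j$-close.*

*(b) For every $h$, the measures $\mu_{j_0}^w$ and $\mu_{j_0}^{w+h}$ are $C(1+\|h\|)$-close.*

*(c) If $j>j_0$, $h\in H_{j-1}$ and $\|h\|\le1$, there is $e$ with $|e|\le6a_j$ such that $\mu_j^w+e$ and $\mu_j^{w+h}$ are $Ca_j^\beta$-close.*

*(d) If $j\ge j_0$ and $|e|\le6a_j$, then $\mu_j^w+e$ and $\mu_j^w$ are $C(|e|/a_j+a_j^\beta)$-close.*

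For a Borel set $A$, put $p_j(w)=\mu_j^w(A)$ and define the remaining variance
$$S_j(A)=\mathbb E\big[p_j(\Pi_jW)\,(1-p_j(\Pi_jW))\big].$$
Parts (c) and (d) bound it from above. Parts (a) and (b) bound it from below.

**Lemma 3.5** (Upper bound by the perimeter). *For all $j\ge j_0$, we have $S_j(A)\le Ca_j\,\mu^+(A)$.*

**Lemma 3.6** (Lower bound by the measure). *If $\mu(A)=\delta=\Phi(-\theta)$ with $\theta\ge0$, there is $j\ge j_0$ such that $a_j\le C/(1+\theta)$ and $S_j(A)\ge c\delta$.*

These statements are proved in Appendices A.2–A.6.

*Proof of Theorem 3.1.* Let $0<\mu(A)<1$ and write $\delta=\min(\mu(A),1-\mu(A))=\Phi(-\theta)$. Since $S_j(A)=S_j(A^c)$, Lemmas 3.5 and 3.6 give $\mu^+(A)\ge c(1+\theta)\delta$. The standard Gaussian tail bound gives $I(\mu(A))=\Phi'(\theta)\le(1+\theta)\delta$. This proves $\mathrm{GI}(c)$. Appendix A.1 transfers it to the original equation and its steady state, and Lemma 2.2 gives the LSI. ∎

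### 3.2 Forces with Hölder exponent below 1/3

The momentum error that limits the proof above is a real obstruction.

**Theorem 3.7** (Failure of the LSI). *Let $\lambda\in(0,1/3)$. There is a smooth bounded $g:\mathbb R^2\to\mathbb R$, with arbitrarily small supremum and $\lambda$-Hölder seminorm, such that the steady state of (1) with*
$$d=3,\qquad\gamma=\sigma=2,\qquad F(x)=-x+(0,0,g(x_1,x_2))$$
*satisfies no LSI.*

This force satisfies (H) and (D). The function $g$ is a sum of thin ridges, each of width $1/\theta$ and height $\theta^{-\lambda}$, at distances $\theta\to\infty$ from the origin. A particle can follow a ridge for a time close to $\theta^{-2/3}$. In doing so it gains about $\theta^{-\lambda-2/3}$ in its third velocity.

Tilting that velocity with strength slightly above $\theta^{\lambda+2/3}$ strongly favors such particles and creates a bottleneck beside the ridge. For $\lambda<1/3$, the tilt costs $o(\theta^2)$ in Dirichlet energy, while the entropy is of order $\theta^2$. Appendix A.7 gives the proof.

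## 4 Related Works

For non-explicit steady states, Monmarché (2023) proves a Poincaré inequality for elliptic diffusions at high temperature. Monmarché & Wang (2023) obtain LSIs either by perturbing an explicit measure or by combining Wasserstein contraction with hypercontractivity. Monmarché, Ren & Wang (2024) extend these methods to time marginals and apply them to propagation of chaos. Huang, Kopfer, Monmarché & Ren (2025) treat kinetic equations that are dissipative at infinity, through a qualitative passage from hyperboundedness to hypercontractivity.

Monmarché (2026) allows degenerate noise under an additional condition that makes the synchronous coupling contract. Lu (2026) studies boundary-driven chains. The preprint arXiv:2612.47142 proves dimension-free LSIs and Gaussian-type isoperimetry for the transition laws of overdamped Langevin diffusions. We know of no earlier regularity threshold for the LSI in (1).

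Shifted divergences originate in Feldman et al. (2018) and were developed by Altschuler & Talwar (2022). The Hölder version that guides Lemmas 3.2 and 3.3 is due to Chien & Li (2025); see also Bravo, Flores-Mella & Guzmán (2025). Their continuous-time relatives are coupling by change of measure (Arnaudon, Thalmaier & Wang, 2006), its kinetic version (Guillin & Wang, 2012), and generalized couplings for Hölder coefficients (Kulik & Scheutzow, 2020). Corollary 3.4(d) is a conditional form of the shift Harnack inequality of Wang (2014).

Deducing isoperimetry from two bounds on a semigroup variance is the method of Ledoux (1994). Milman (2010) passes from concentration to isoperimetry. Both works assume reversibility and a lower curvature bound. Here the spaces $H_j$ and Lemma 3.3 take the place of these assumptions.

## 5 Conclusions and Open problems

For kinetic Langevin dynamics that contracts at large distances, every Hölder exponent above $1/3$ gives a dimension-free LSI. No exponent below $1/3$ guarantees an LSI. Three questions remain.

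**The endpoint.** At $\lambda=1/3$ the errors $a_j^\beta$ are no longer summable, and the tilt in the counterexample is no longer cheap. Neither proof applies.

**The size of the constant.** Our proof is constructive, but we have not optimized it. We do not know the best constant at low temperature.

**Velocity-dependent forces.** A position shift of size $a$ temporarily changes the velocity by about $a^{1/3}$. Rough dependence on the velocity may therefore change the threshold.

## A Appendix

### A.1 Standard reductions

Rescaling time and space gives $\gamma=\sigma=1$ and $T\ge1$. It changes $L$ by a factor depending only on $(\lambda,\gamma,\sigma)$. This rescaling and the substitution $P=X+V$ are bi-Lipschitz with dimension-free constants, so they change $c$ only by such a constant. For $\lambda\ge1/2$ we have $r^\lambda\le r^{1/2}+r$, so we may assume $\lambda\le1/2$.

The force has linear growth. By Girsanov's theorem, (1) has a unique weak solution, and its transition laws are equivalent to Lebesgue measure.

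Mollify $F$ in $x$ at scale $\varepsilon$. The result is Lipschitz, satisfies (H) and (D), and differs from $F$ by at most $L\omega(\varepsilon)$. The relative entropy between the two path laws is at most $TL^2\omega(\varepsilon)^2/2$. The time-$T$ laws therefore converge in total variation, and the functional inequality in Lemma 2.2 passes to such limits.

For time-independent $F$, the process is Feller, and (D) makes $\langle Qz,z\rangle$ a Lyapunov function. Hence a steady state exists. Since the transition laws are equivalent, Doob's theorem shows that it is unique and is the total variation limit of the time marginals. It therefore inherits $\mathrm{GI}(c)$.

### A.2 Proof of Lemma 3.2

Let $D$ be the difference of the two solutions in the coordinates $(x,v)$. It is absolutely continuous, and (D) gives
$$\frac d{dt}\langle QD,D\rangle\le2L-\frac2L|D|^2+2L|D||h|\le2L-L^{-2}\langle QD,D\rangle+L^3|h|^2.$$
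Since $D_0=0$, Grönwall's inequality gives $\langle QD_t,D_t\rangle\le2L^3+L^3\|h\|^2$. ∎

### A.3 Proof of Lemma 3.3

The response of the linear system to a forcing $g$ is
$$\mathcal L_tg=\Big(\int_0^t(1-e^{-(t-u)})g(u)\,du,\ \int_0^tg(u)\,du\Big).$$
By Cauchy–Schwarz,
$$\sup_t|(\mathcal L_tg)_x|\le a_n\|g\|\quad\text{and}\quad|\mathcal L_Tg|\le2a_n\|g\|\qquad\text{for }g\in H_n.\tag{4}$$
The second bound uses $\int_0^Tg=\int_{t_{3n}}^Tg$.

**Step 1: elementary shifts.** Let $n\ge j$ and $n'=\max(n,3j)$. For $z=(z_x,z_p)$, we construct $R_nz\in H_j$, supported in $[t_n,T]$, such that
$$\mathcal L_TR_nz=z,\qquad\|R_nz\|\le C\Big(\frac{|z_x|}{a_n}+\frac{|z_p|}{\sqrt{s_{n'}}}\Big).\tag{5}$$
Start with the constant $2z_p/s_{n'}$ on $I_{n'}$. Its momentum response is $z_p$, and its position response has norm at most $s_{n'}|z_p|$.

The function equal to $1$ on the first half of $I_n$ and $-1$ on the second half has zero momentum response. Its position response is at least $e^{-1}(s_n/4)^2$. Add the vector multiple of it that makes the total position response equal to $z_x$. This term has norm at most $C(|z_x|+s_{n'}|z_p|)/a_n$, which proves (5). In particular, $\|R_jz\|\le C|z|/a_j$.

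**Step 2: allocation.** Write $\zeta=\zeta^j$ and $X_t=X_t(w+\zeta)$. Fix $B>0$, to be chosen in Step 3. Define $D$, $\varphi$ and $k$ on $[t_i,T]$ by
$$D(t)=y(t)+\mathcal L_t(\varphi+k),\qquad\varphi(t)=\operatorname{clip}_B\big[F(t,X_t+D_x(t))-F(t,X_t)\big],$$
$$k=R_j(e-y(T))-\sum_{n\ge i}R_{\max(n+1,j)}E_n,\qquad E_n=\mathcal L_T(\varphi\mathbf 1_{I_n}).$$
Here $\operatorname{clip}_B$ is the projection onto the ball of radius $B$, and $\varphi,k$ vanish before $t_i$.

The correction for $E_n$ starts only after $I_n$ ends. The system can therefore be solved one interval at a time, and $k|_{I_n}$ is determined by $\zeta$ up to time $t_n$. Note that $y$ does not depend on $\zeta$.

We have $|(E_n)_x|\le Bs_n^2$ and $|(E_n)_p|\le Bs_n$. By (5), the correction for $E_n$ has norm at most $CBs_n/a_j$ if $n<j$, and at most $CB(s_n/a_j+\sqrt{s_n})$ if $n\ge j$. Summing, and using $\sqrt{s_j}\le s_i/a_j$, we find that $k\in H_j$ and
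$$\|k\|\le C\,\frac{|y(T)-e|+Bs_i}{a_j}.\tag{6}$$
Moreover, $D(T)=y(T)+\sum E_n+(e-y(T))-\sum E_n=e$.

**Step 3: the clipping is inactive.** By (4) and (6), $\sup|D_x|\le C_1(r+Bs_i)$ with an absolute constant $C_1$. Choose $j_0$ so that $LC_1s_{j_0}\le1/2$, and take $B=C_2\omega(r)$ with $C_2\ge1$. The hypothesis on $s_i$ gives $s_i\omega(r)\le2r$. Hence
$$L\omega(|D_x|)\le L(3C_1C_2)^\lambda r^\lambda+LC_1r+B/2.$$
Since $\lambda<1$, this is at most $B$ when $C_2$ is a large enough constant. By (H), the clipping has no effect. Uniqueness for the driven equation now gives
$$Z_T(w+h+\zeta+k)=Z_T(w+\zeta)+e.\tag{7}$$

**Step 4: change of measure.** The increment paths $\zeta_n$ of $\zeta$ on the intervals $I_n$ are independent Gaussian elements. Each $k_n=k|_{I_n}$ lies in the Cameron–Martin space of $\zeta_n$ and depends only on the earlier ones. By (6), $\sum\|k_n\|^2\le\kappa^2$. Put
$$\Lambda=\exp\Big(-\sum_n\int k_n\cdot d\zeta_n-\tfrac12\|k\|^2\Big).$$
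Successive conditioning shows that the partial products form an $L^2$-bounded martingale, and that $\mathbb E\Lambda^q\le e^{q(q-1)\kappa^2/2}$ for $q\notin[0,1]$.

By the Cameron–Martin formula on each interval, $\zeta+k$ has under $\Lambda\mathbb P$ the law that $\zeta$ has under $\mathbb P$. By (7), the variable $Z_T(w+\zeta)+e$ has law $\mu_j^{w+h}$ under $\Lambda\mathbb P$. Under $\mathbb P$ it has law $\mu_j^w+e$. The conditional Jensen inequality finishes the proof. ∎

### A.4 Proof of Corollary 3.4

If $h\in H_i$, the free response from $t_i$ is $\mathcal L_th$, which is bounded by (4). Also, $s_i=a_i^{2/3}\le a_i^{1-\lambda}$ and $s_i\omega(a_i)/a_i\le2a_i^\beta$. Apply Lemma 3.3 with the following choices.

(a) Take $e=0$ and $3r$ in place of $r$.

(b) Take $i=j=j_0$, $e=0$ and $r=C(1+\|h\|)$. Lemma 3.2 shows that this $r$ is admissible.

(c) Take $i=j-1$, $e=\mathcal L_Th$ and $r=a_{j-1}$. Then $|e|\le2a_{j-1}\le6a_j$.

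(d) Take $i=j$, $h=0$ and $r=6a_j$. ∎

### A.5 Proof of Lemma 3.5

Let $f:\mathbb R^{2d}\to[0,1]$ be smooth, with bounded first and second derivatives.

**Step 1: translations.** Let $j\ge j_0$, $Y\sim\mu_j^w$ and $|e|\le6a_j$. We claim that for every random variable $\Lambda\ge0$,
$$\big(\mathbb E[\Lambda\,|f(Y+e)-f(Y)|]\big)^2\le C\,(\mathbb E\Lambda^4)^{1/2}\,a_j\,\mathbb E|\nabla f|(Y).\tag{8}$$
By Corollary 3.4(d), $\mu_j^w$ is quasi-invariant under translations. It therefore has a positive density $\pi$.

For $m\ge1$, put $e_m=2^{-m}e$ and $n=j+\lfloor m/3\rfloor$. Then $|e_m|\le6a_n2^{-m/2}$ and $a_n\le C2^{-m/2}$. The measure $\mu_j^w$ is a mixture of measures $\mu_n^{w'}$. Applying (d) at level $n$ shows that $\mu_j^w$ is $\kappa_m$-close to its translates by $\pm e_m$, where $\kappa_m=C2^{-\beta m/2}$.

Let $\mathcal T_m=2^{-m}\mathbb Z\cap[0,1)$ and
$$U_m=1\vee\max_{t\in\mathcal T_{m-1}}\frac{\pi(Y+te)}{\pi(Y+te+e_m)}.$$
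For $q\ge1$, Cauchy–Schwarz bounds the $q$-th moment of each ratio by
$$\Big(\int\Big(\frac{\pi(z)}{\pi(z+e_m)}\Big)^{2q}\pi(z)\,dz\Big)^{1/2}\Big(\int\frac{\pi(z-te)^2}{\pi(z)}\,dz\Big)^{1/2}\le Ce^{Cq^2\kappa_m^2}.$$
Thus $\mathbb EU_m^q\le C2^me^{Cq^2\kappa_m^2}$.

Put $\rho_N=\min_{t\in\mathcal T_N}\pi(Y+te)/\pi(Y)$, so that $\rho_N\le1$. Binary expansion of $t$ gives $\rho_N^{-1}\le\prod_{m\le N}U_m$. Apply Hölder's inequality with the weights $\alpha_m=4/(m(m+1)(m+2))$, which sum to one. Uniformly in $N$,
$$\log\mathbb E\rho_N^{-2}\le\sum_m\alpha_m\log\mathbb EU_m^{2/\alpha_m}\le C\sum_m\big(m\alpha_m+\kappa_m^2/\alpha_m\big)\le C.$$
Taylor's formula along the segment, followed by a change of variables, gives
$$\begin{aligned}\mathbb E[\rho_N|f(Y+e)-f(Y)|]&\le\frac{|e|}{2^N}\sum_{t\in\mathcal T_N}\mathbb E\Big[\frac{\pi(Y+te)}{\pi(Y)}|\nabla f|(Y+te)\Big]+O(2^{-N})\\&=|e|\,\mathbb E|\nabla f|(Y)+O(2^{-N}).\end{aligned}$$
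Since $|f(Y+e)-f(Y)|\le1$, the left side of (8) is at most $\mathbb E[\Lambda^2/\rho_N]$ times this quantity. Apply Cauchy–Schwarz once more and let $N\to\infty$ to obtain (8).

**Step 2: summing over levels.** Put $f_j(w)=\int f\,d\mu_j^w$. Let $j>j_0$ and $h\in H_{j-1}$ with $\|h\|\le1$. By Corollary 3.4(c), we can write $f_j(w+h)=\mathbb E[\Lambda f(Y+e)]$, where
$$|e|\le6a_j,\qquad\mathbb E\Lambda=1,\qquad\mathbb E\Lambda^4\le C,\qquad\mathbb E(\Lambda-1)^2\le Ca_j^{2\beta}.$$
Therefore
$$f_j(w+h)-f_j(w)=\mathbb E[\Lambda(f(Y+e)-f(Y))]+\mathbb E[(\Lambda-1)(f(Y)-f_j(w))],$$
and (8) yields
$$|f_j(w+h)-f_j(w)|^2\le Ca_j\int|\nabla f|\,d\mu_j^w+Ca_j^{2\beta}\operatorname{Var}_{\mu_j^w}f.$$

Let $\mathcal V_j=\mathbb E\operatorname{Var}(f(Z_T)\mid\Pi_jW)$. Apply Lemma 2.4 to $\Pi_jW-\Pi_{j-1}W$, conditionally on $\Pi_{j-1}W$. The law of total variance gives
$$\mathcal V_{j-1}\le(1+Ca_j^{2\beta})\,\mathcal V_j+Ca_j\int|\nabla f|\,d\mu.$$
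Martingale convergence gives $\mathcal V_j\to0$. Since $\beta>0$, the product $\prod_j(1+Ca_j^{2\beta})$ converges. Hence $\mathcal V_j\le Ca_j\int|\nabla f|\,d\mu$ for all $j\ge j_0$.

**Step 3: sets.** We may assume $\mu^+(A)<\infty$, so that $\mu(A^\varepsilon)\to\mu(A)$. Take a $3/\varepsilon$-Lipschitz function with values in $[0,1]$ that equals $1$ on $A^{\varepsilon/3}$ and $0$ outside $A^{2\varepsilon/3}$. Mollify it at radius $\varepsilon/4$.

The resulting $f_\varepsilon$ converges to $\mathbf 1_A$ in $L^2(\mu)$, and $\int|\nabla f_\varepsilon|\,d\mu\le3(\mu(A^\varepsilon)-\mu(A))/\varepsilon$. Apply Step 2 and take the lower limit. ∎

### A.6 Proof of Lemma 3.6

**A bound at level $j_0$.** We first show that $S_{j_0}(A)\ge c\delta$ for every $\delta\le1/2$. Let $B=\{p_{j_0}>1/2\}$, and measure sets with the law of $\Pi_{j_0}W$. We may assume $S_{j_0}(A)\le\delta/4$. Since $|\mathbf 1_B-p_{j_0}|\le2p_{j_0}(1-p_{j_0})$, the measure of $B$ lies in $[\delta/2,3/4]$.

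By Corollary 3.4(b) and (3), $p_{j_0}\ge c$ on $B+\mathcal K$. Lemma 2.3 then shows that $\{c\le p_{j_0}\le1/2\}$ has measure at least $\delta/8$. This proves the claim. It also proves the lemma whenever $\theta$ is bounded by a constant.

**Small sets.** Let $N=\lceil1/\beta\rceil$ and $\epsilon=1/(4(N+1))$. For an integer $m\ge1$, put
$$\Theta=2^{3m/2},\qquad n_k=j_0+(N-k)m,\qquad B_k=\{w:p_{n_k}(w)>e^{-C_k\Theta^{2k}}\},\qquad0\le k\le N.$$
Here $C_0=\log4$. The other $C_k$ are chosen below, independently of $m$. Let $b_k=\mathbb P(\Pi_{n_k}W\in B_k)$. We claim that
$$b_k\le\epsilon\delta+b_{k+1}\qquad(0\le k<N).\tag{9}$$

Let $\Xi=\Pi_{n_k}W-\Pi_{n_{k+1}}W$, with Cameron–Martin unit ball $\mathcal K$. Put
$$\rho=\Theta^{k-1},\qquad r=\rho\,a_{n_{k+1}}=\Theta^ka_{n_k}.$$
The condition $s_{n_{k+1}}\le r^{1-\lambda}$ of Corollary 3.4(a) reads
$$n_k-m\ge(1-3\beta/2)(n_k-km).$$
It holds for $k\ge1$ because $n_k-m\ge0$. It holds for $k=0$ because $n_0\ge m/\beta$. So Corollary 3.4(a) and (3) give
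$$p_{n_k}\ge e^{-(2C_k+C)\Theta^{2k}}\quad\text{on }B_k+\rho\mathcal K.$$

Fix $w$, and let $q=\mathbb P(w+\Xi\in B_k)$ and $\tau=(2C_k+C+1+\log(1/\epsilon))\Theta^{k+1}$. Recall that $p_{n_{k+1}}(w)=\mathbb E\,p_{n_k}(w+\Xi)$.

If $q\le\Phi(-\tau)$, Lemma 2.3 and (2) give
$$p_{n_{k+1}}(w)\ge q\exp\big(\rho\tau-\rho^2/2-(2C_k+C)\Theta^{2k}\big)\ge q/\epsilon.$$
Otherwise,
$$p_{n_{k+1}}(w)>\Phi(-\tau)\,e^{-C_k\Theta^{2k}}\ge e^{-C_{k+1}\Theta^{2k+2}}$$
for a suitable constant $C_{k+1}$, so $w\in B_{k+1}$. In both cases $q\le\epsilon\,p_{n_{k+1}}(w)+\mathbf 1_{B_{k+1}}(w)$. Averaging over $w=\Pi_{n_{k+1}}W$ proves (9).

At the last level, take $\Xi=\Pi_{j_0}W$ and $\rho=\Theta^N$. Corollary 3.4(b) and (3) give $p_{j_0}\ge e^{-C\rho^2}$ on $B_N+\rho\mathcal K$. If $b_N>\epsilon\delta$, then Lemma 2.3 and (2), with $q=\epsilon\delta$, imply
$$\delta\ge\epsilon\delta\exp(\rho\theta-\rho^2/2-C\rho^2).$$
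This is impossible if $\theta\ge C_*\Theta^N$ for a large constant $C_*$. Under that condition, (9) gives $b_0\le\delta/4$. Consequently
$$\mathbb E\,p_{n_0}(\Pi_{n_0}W)^2\le\delta/4+b_0\le\delta/2,\qquad\text{so}\qquad S_{n_0}(A)\ge\delta/2.$$

For $\theta\ge C_*2^{3N/2}$, choose the largest $m$ with $C_*\Theta^N\le\theta$. Then $a_{n_0}=a_{j_0}\Theta^{-N}\le C/(1+\theta)$. Smaller $\theta$ are covered by the bound at level $j_0$. ∎

### A.7 Proof of Theorem 3.7

Notation in this subsection is independent of the preceding proofs. It suffices to construct, for each $\lambda\in(0,1/3)$, an example whose $C^{\lambda'}$ norm can be made arbitrarily small for every $\lambda'<\lambda$.

**Step 1: the force.** Choose $\varepsilon\in(0,1/30]$ with $\lambda+2/3+3\varepsilon<1$. For large $\theta$, put
$$s=\theta^{-2/3-\varepsilon},\qquad\tau=\theta^{\lambda+2/3+2\varepsilon},\qquad K=\tau\theta^{-\lambda}s=\theta^\varepsilon,\qquad M=\theta^{1-\varepsilon}.$$
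Then $\tau=o(M)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Define
$$g_\theta(x_1,x_2)=\theta^{-\lambda}\,\chi\big(\theta(x_1+x_2^2/2-\theta)\big)\,\chi\big(x_2/(s\sqrt\theta)\big).$$
This function is supported in $\{|x_1-\theta|\le1,\ |x_2|\le1\}$ and is $C\theta^{1-\lambda}$-Lipschitz. Hence $\|g_\theta\|_{C^{\lambda'}}\le C\theta^{\lambda'-\lambda}$.

Take $g=\sum_ng_{\theta_n}$, where $\theta_{n+1}=e^{\theta_n}$ and $\theta_1$ is large. Below, $\theta=\theta_n\to\infty$ and constants do not depend on $n$.

**Step 2: the steady state.** Run the stationary process on the whole time axis, and let $\mu$ be its law at time $0$. The first two coordinates are equilibrium harmonic oscillators. Thus $(x_1,x_2,v_1,v_2)$ is standard Gaussian under $\mu$. Moreover, $v_3=G+J$, where $G$ is a standard Gaussian independent of the first two oscillators and
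$$J=\int_0^\infty(1-u)e^{-u}\,g(X_1(-u),X_2(-u))\,du.$$

The oscillators are invariant under time reversal combined with velocity reversal. So, for $i=1,2$,
$$X_i(-u)=(1+u)e^{-u}x_i-ue^{-u}v_i+\xi_i(u),\qquad\xi(u)=2\int_0^u(u-t)e^{-(u-t)}dB_t,\tag{10}$$
where $B$ is a planar Brownian motion independent of $(x_1,x_2,v_1,v_2)$.

Integration by parts gives $|\xi(u)|\le C\min(u,1)\sup_{t\le u}|B_t|$. It follows that $R=\sup_{u>0}|\xi(u)|/u$ has Gaussian tails. It also follows that the event
$$\mathcal G=\Big\{\sup_{u\le8s}|\xi(u)|\le\frac1{10\theta}\Big\}$$
satisfies $\mathbb P(\mathcal G^c)\le Ce^{-c\theta^{3\varepsilon}}$.

**Step 3: only the recent past matters.** Put $q=\theta(x_1-\theta)$, $y=(x_2,v_1,v_2-\sqrt\theta)$, and
$$U=\frac{\theta^\lambda}s\int_0^{8s}(1-u)e^{-u}g_\theta(X_1(-u),X_2(-u))\,du\in[0,8].$$
We claim that, uniformly for $|q|\le4$,
$$|\tau J-KU|\le C\tau|y|+o(1)(1+R^2).\tag{11}$$
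The left side is always at most $C\tau$, and $\tau=o(\theta)$. This proves (11) if $|y|>1$ or $R>\sqrt\theta/10$. In the remaining case, we use (10) to bound each contribution to $\tau J-KU$.

- Later ridges have height at most $e^{-\lambda\theta}$ and contribute $o(1)$.
- Earlier ridges lie in $\{x_1\le1+\log\theta\}$, while $X_1(-u)\ge(1+u)(\theta e^{-u}/2-R)$. They are visited only when $e^{-u}\le2(R+1+\log\theta)/\theta$. They contribute at most $C\tau(1+R)(\log\theta)^2/\theta$.
- For $u\in[8s,1]$, we have $|X_2(-u)|\ge u\sqrt\theta/4-|y|$. The current ridge is visited only when $u\le8s+4|y|/\sqrt\theta$. This contributes at most $4\tau|y|$.
- For $u\in[1,\sqrt\theta]$, we have $X_1(-u)\le\frac2e(\theta+1)+1+\theta/10<\theta-1$, so the current ridge is not visited. Larger $u$ contribute $o(1)$.

This proves (11).

Now suppose that $|q|\le4$, $|y|\le\theta^{-1+3\varepsilon}$ and $\mathcal G$ holds. For $u\le8s$, expanding (10) gives
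$$X_1(-u)=x_1-\theta u^2/2+\xi_1(u)+o(1/\theta),\qquad X_2(-u)=-u\sqrt\theta+O(\theta^{-5/6-2\varepsilon}).$$
In particular, $X_2(-u)^2/2=\theta u^2/2+o(1/\theta)$. So $\theta(X_1+X_2^2/2-\theta)$ stays within $1/5$ of $q$, and the second cutoff in $g_\theta$ equals $1$ for $u\le s/2$. Therefore
$$U\ge1/4\ \text{ if }|q|\le1/2,\qquad U=0\ \text{ if }3\le|q|\le4.\tag{12}$$

**Step 4: the bottleneck.** For $E\subset[-4,4]$, let
$$m(E)=\int\mathbf 1_{\{q\in E\}}\,e^{-2M|y|+\tau v_3}\,d\mu.$$
The density of $x_1$ varies by a bounded factor on $\{|q|\le4\}$. Hence, for a number $\mathcal Z_\theta$ independent of $E$, the mass $m(E)$ lies between two constant multiples of
$$\mathcal Z_\theta\int_E\int_{\mathbb R^3}e^{-2M|y|-\sqrt\theta\,y_3-|y|^2/2}\,\mathbb E[e^{\tau J}\mid q,y]\,dy\,dq.$$

For a lower bound, restrict to $|y|\le1/M$ and to the event $\mathcal G\cap\{R\le C\}$. By (11) and (12),
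$$m(\{|q|\le1/2\})\ge c\,\mathcal Z_\theta M^{-3}e^{K/4}.$$

For an upper bound, absorb $(C\tau+\sqrt\theta)|y|$ into $M|y|$. Then treat separately the region where (12) applies, the event $\mathcal G^c$, and the region $|y|>\theta^{-1+3\varepsilon}$. Using $U\le8$, the Gaussian tails of $R$, and Cauchy–Schwarz on $\mathcal G^c$, we get
$$m(\{3\le|q|\le4\})\le C\mathcal Z_\theta M^{-3}\big(1+e^{8K-c\theta^{3\varepsilon}}+e^{8K-\theta^{2\varepsilon}/2}\big)\le C\mathcal Z_\theta M^{-3}.$$

**Step 5: the test function.** Let $\psi$ equal $1$ on $[-3,3]$, vanish outside $[-4,4]$, and be linear in between. Put
$$f=\psi(q)\,e^{-M|y|+\tau v_3/2}.$$
This function is locally Lipschitz, with $f,\nabla f\in L^2(\mu)$, so any LSI for $\mu$ would apply to it. By Step 4, for large $\theta$,
$$\int|\nabla f|^2d\mu\le\big(M^2+\tau^2/4+C\theta^2e^{-K/4}\big)\int f^2d\mu\le2\theta^{2-2\varepsilon}\int f^2d\mu.$$
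On the other hand, $f$ vanishes unless $x_1\ge\theta-1$. Jensen's inequality gives
$$\operatorname{Ent}_\mu(f^2)\ge\log\frac1{\mu(x_1\ge\theta-1)}\int f^2d\mu\ge\frac{(\theta-1)^2}2\int f^2d\mu.$$
The ratio of entropy to Dirichlet energy is at least $c\theta^{2\varepsilon}$, which tends to infinity along $\theta=\theta_n$. Hence $\mu$ satisfies no LSI. ∎
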